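# A Sharp Loss Threshold for Sparsity in Exponentially Weight Normalized Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential weight normalization (EWN) is known to favour sparse networks as training time tends to infinity. We ask how small the training loss must be before this sparsity appears. We study two-layer smooth $L$-homogeneous nets of width $n$, initialized from a Gaussian and trained by gradient flow on the exponential loss, and find a sharp threshold. At output scale $n^{-1/2}$ it lies at $\log(1/\mathcal L)=q_c\sqrt n/(2\log n)^{L/2}$, where $q_c$ is read off from a kernel support vector machine. Before the threshold, the net computes the kernel maximum margin classifier and every node has norm $O(\sqrt{\log n})$. Just after it, the $n^\epsilon$ nodes that were largest at initialization attain a constant fraction of the output. For ReLU powers of degree $L\ge2$ this holds for almost every dataset. Under a further smoothness condition, we show that the total output of all but $n^\beta$ nodes, for some $\beta<1$, stays at the threshold scale forever, so these nodes can be pruned. No assumption is made about the trajectory.

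## 1 Introduction

EWN writes the incoming weights of a node as $w_u=e^{\alpha_u}v_u/\|v_u\|$. Morwani and Ramaswamy (2022) showed that this amounts to giving the node a learning rate $\|w_u\|^2$. Assuming that the data get separated and that the gradient converges in direction, they showed that finite nonzero ratios between diverging node norms are unstable. EWN therefore has a bias towards sparse networks.

That is a statement about infinite time, and the bias can be slow to appear. Their pruning experiments stop at losses $e^{-10}$, $e^{-100}$ and $e^{-300}$, and the advantage of EWN emerges only when the loss is low enough. This raises a question that seems not to have been asked. *At what loss does an EWN network of a given width become sparse, and does this happen gradually or suddenly?*

**Our Contributions.** We answer this question for wide two-layer nets.

- We show that sparsity sets in suddenly, and we compute the critical log-loss including its constant (Theorem 2). Across the threshold, the largest node norm jumps from $O(\sqrt{\log n})$ to at least $n^{1/L-o(1)}$.
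- We show that standard weight normalization (SWN) and unnormalized nets (Unnorm) of degree $1<L\le2$ have no such transition at this scale (Proposition 3).
- We prove a pruning guarantee that holds for all time. The nodes to be kept can be chosen at initialization, by their norms alone (Theorem 4).
- For a class that includes smoothed leaky ReLU nets on linearly separable data, we compute the share of the margin held by the pruned nodes exactly (Proposition 5).

## 2 Related Work

### 2.1 Inductive Bias

The infinite-time bias of homogeneous nets was described by Lyu and Li (2020), Ji and Telgarsky (2020) and Chizat and Bach (2020), and for mirror flows by Jacobs and Montúfar (2026). At bounded times, wide nets behave like kernel machines (Jacot et al., 2018; Chizat et al., 2019).

Two works on the passage between these regimes are closest to ours. Moroshko et al. (2020) identify the order of the log-loss at which diagonal linear nets leave the kernel regime. Under a stability condition on the trajectory, they find a gradual crossover. Lyu et al. (2024) prove a sharp transition for a fixed homogeneous net with large initialization, driven by weight decay. Our transition occurs in nonlinear nets with no regularizer, and it comes from the extreme nodes of a random initialization.

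The principle that superlinear growth rewards the best initialized node is familiar; see, for example, Allen-Zhu and Li (2023). It suggests where the kernel approximation should fail. Our main work is to show that the feedback from the growing nodes cannot suppress the transition. The outcome resembles Bose–Einstein condensation in growing graphs (Bianconi and Barabási, 2001), and the condensation of hidden units found in Bayesian posteriors by Baglioni et al. (2026).

### 2.2 Normalization

SWN and EWN both go back to Salimans and Kingma (2016). Dukler et al. (2020) analyzed the kernel regime of SWN, and Wu et al. (2020) its bias in least squares. Morwani and Ramaswamy (2022) solved EWN exactly for a linear model with one data point. In that solution the reciprocals of the weights move linearly. We use the same observation for the quantities $\|w_u\|^{-L}$.

## 3 Problem Setup

The dataset $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le m$, is fixed, with $d\ge2$. The width $n$ tends to infinity. The network and loss are
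$$\Phi(w,x)=\kappa\sum_{u=1}^n s_u\varphi(w_u,x),\qquad \mathcal L(w)=\sum_{i=1}^m e^{-y_i\Phi(w,x_i)}.$$
The signs $s_u$ are uniform and frozen, $w_u(0)\sim N(0,I_d)$, and all of these are independent. The output scale is any sequence $\kappa\ge n^{-1/2}$. With $\|v_u(0)\|=1$, gradient flow in the EWN parameters is (Morwani and Ramaswamy, 2022, Theorem 1)
$$\frac{dw_u}{dt}=-\|w_u\|^2\nabla_{w_u}\mathcal L.\tag{1}$$
The flow exists for all time, since the squared speed of $(\alpha,v)$ integrates to at most the initial loss.

For $0<\beta<1$, the *head* $\mathcal H_\beta$ consists of the $\lfloor n^\beta\rfloor$ nodes of largest initial norm. The *bulk* $\mathcal B_\beta$ is its complement. We write $\Phi_U(t,x)$ for the part of the output due to a set $U$ of nodes.

Let $\psi_i(w)=y_i\varphi(w,x_i)$, and let $h_r=\sum_ir_i\psi_i$ for $r\in\mathbb R^m$. The tangent kernel of (1) is
$$k(x,x')=\mathbb E_{w\sim N(0,I)}\big[\|w\|^2\langle\nabla\varphi(w,x),\nabla\varphi(w,x')\rangle\big].$$
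Put $K_{ij}=y_iy_jk(x_i,x_j)$ and $\langle r,\tilde r\rangle_K=r^\top K\tilde r$. Let $r^*$ minimize $\|r\|_K$ over the probability simplex $\Delta$, and let $\gamma=\|r^*\|_K$. Then $(Kr^*)_i\ge\gamma^2$, with equality on $S=\operatorname{supp}r^*$. The kernel maximum margin classifier is $f^*(x)=\gamma^{-2}\sum_ir_i^*y_ik(x_i,x)$.

With $h^*=h_{r^*}$, define
$$H=\max_{\|v\|=1}|h^*(v)|,\qquad q_c=\frac{\gamma^2}{L^2H},\qquad \Lambda=\frac{n\kappa}{(2\log n)^{L/2}}.\tag{2}$$
For $q>0$, let $t_q$ be the first time at which $\mathcal L=e^{-q\Lambda}$. The margin $\min_iy_i\Phi(w,x_i)$ at that time is $q\Lambda+O(1)$.

"With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ may change from line to line and never depend on $n$.

## 4 The Onset of Sparsity

### 4.1 Assumptions

**Architecture and data.** We assume the following throughout.

1. Each $\varphi(\cdot,x)$ is positively homogeneous of degree $L>0$ and has a locally Lipschitz gradient on $\mathbb R^d\setminus\{0\}$.
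2. Some network of the above form, of some width, classifies the dataset correctly.

By Euler's identity, $\|r\|_K=0$ exactly when $h_r\equiv0$. The second assumption rules this out for $r\in\Delta$, so $\gamma,H>0$. Appendix A shows that $t_q$ is finite w.h.p.

**Further conditions.** These are used only where they are named.

- **(A1)** $K$ is positive definite, $(Kr^*)_j>\gamma^2$ for $j\notin S$, and $\|\nabla\psi_i\|\le C\|\nabla h^*\|$ everywhere for $i\in S$.
- **(A2)** (A1) holds, and its last inequality holds for all $i$.
- **(A3)** The $\psi_i$ are $C^2$ away from the origin, and the unit sphere is a finite union of smooth submanifolds on each of which they are $C^\infty$. Alternatively, $d=2$ and $\varphi(w,x)=\langle w,x\rangle_+^2$.

(A3) covers ReLU powers of degree $L>2$. It also covers $\|w\|^L\chi(\langle w,x\rangle/\|w\|)$ for every $L>0$ and every smooth $\chi$. For ReLU powers, (A1) is generic.

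**Proposition 1.** *Let $\varphi(w,x)=\langle w,x\rangle_+^L$ with $L\ge2$. For any labels and almost every $(x_1,\dots,x_m)$, the two standing assumptions and (A1) hold. For these data, (A2) also holds if $S=\{1,\dots,m\}$, or if the points $x_i$, $i\in S$, lie in no closed half-space through the origin.*

### 4.2 The threshold

**Theorem 2.** *For gradient flow with EWN, the following hold.*

*(i) Let $q<q_c$. Then w.h.p. $\max_u\|w_u(t)\|\le C\sqrt{\log n}$ for all $t\le t_q$. For every $x$, $\Phi(w(t_q),x)/(q\Lambda)\to f^*(x)$ in probability.*

*(ii) Let $q>q_c$ and assume (A1). For every $\beta\in(0,1/4]$ there is $c>0$ such that w.h.p.*
$$\max_{t\le t_q}\ \max_i|\Phi_{\mathcal H_\beta}(t,x_i)|\ge c\Lambda.$$

*(iii) Let $q>q_c$ and assume (A2). There are $\beta<1$ and $c>0$ such that w.h.p.*
$$\min_iy_i\Phi_{\mathcal B_\beta}(t_q,x_i)\le(1-c)q\Lambda.$$

By (i), before the threshold every set of $n^\beta$ nodes with $\beta<1$ contributes $o(\Lambda)$ to the output. By (ii), this fails just after the threshold, even for tiny $\beta$, and some node has reached norm $n^{1/L-o(1)}$. Part (iii) says that the change persists: at every later level, deleting a vanishing fraction of the nodes destroys a constant fraction of the margin.

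**Example (XOR).** Label $\pm e_1$ positive and $\pm e_2$ negative in $\mathbb R^2$, and use the squared ReLU. Then $K=8I$, $\gamma^2=2$ and $h^*(w)=(w_1^2-w_2^2)/4$. Conditions (A1)–(A3) hold and $q_c=2$. The transition occurs at $\log(1/\mathcal L)\sim n\kappa/\log n$.

### 4.3 Comparison with SWN and Unnorm

**Proposition 3.** *Let $1<L\le2$, and train the same initial network by gradient flow with SWN or Unnorm. Put $P=\log(1/\mathcal L)/(n\kappa)$. W.h.p., at all times,*
$$\max_u\|w_u\|^L\le C(\log n)^{L/2}\max(1,P)^b,$$
*where $b=1$ if $L<2$, and $b$ is a constant if $L=2$.*

Consider the times with $\log(1/\mathcal L)\ge\Lambda$, and fix $\beta<1$. For $L<2$, no set of $n^\beta$ nodes ever supplies a constant fraction of the margin. For $L=2$, this requires a log-loss larger than the EWN threshold by a power of $n$.

## 5 Pruning

Theorem 2 says when the head begins to matter. The next result says that the bulk then stops mattering. It does not need (A1).

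**Theorem 4.** *Assume (A3), and fix a finite set of inputs containing the training inputs. There are $\beta<1$ and $C$ such that w.h.p. $\mathcal L(w(t))\to0$ and, for all $t\ge0$:*

*(i) $\|w_u(t)-w_u(0)\|\le C\|w_u(0)\|^{L+1}/(\log n)^{L/2}$ for every $u\in\mathcal B_\beta$;*

*(ii) $|\Phi_{\mathcal B_\beta}(t,x)|\le C\Lambda$ for every input $x$ in the set.*

Thus deleting the bulk at time $t_q$ changes the log-loss by a relative amount at most $C/q$, simultaneously for all $q$. The same holds if we keep the $\lfloor n^\beta\rfloor$ nodes of largest *current* norm. Indeed, by (i), the two selections differ only in nodes of norm $O(\sqrt{\log n})$.

In the following case the bulk stops exactly at the threshold.

**Proposition 5.** *Suppose that some unit vector $\omega$ satisfies $\langle\omega,\nabla\psi_i(w)\rangle>0$ for all $i$ and all $w\ne0$. Then the conclusions of Theorem 4 hold for every $\beta\in(0,1)$. Moreover, for all $q>0$ and all $x$,*
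$$\frac{\Phi_{\mathcal B_\beta}(t_q,x)}{q\Lambda}\to\min\Big(1,\frac{q_c}q\Big)f^*(x)\quad\text{in probability}.$$

Deleting the head therefore costs exactly the fraction $(1-q_c/q)_+$ of the margin in the limit. The hypothesis holds on linearly separable data for the smoothed leaky ReLU $\langle w,x\rangle+b\sqrt{\langle w,x\rangle^2+\epsilon^2\|w\|^2}$, with $0\le b<1$ and small $\epsilon>0$.

## 6 Proof Sketch

We measure time by a clock $\tau$ proportional to $\int\mathcal L\,dt$, and track the normalized sample losses $r(\tau)\in\Delta$, as in Ji and Telgarsky (2021). We scale the weights so that the largest initial norm is about one. A node with direction $v_u$ and $Y_u=(\text{norm})^{-L}$ then obeys $Y_u'=-L^2s_uh_r(v_u)$.

In the kernel regime $r\approx r^*$, and the log-loss is about $\gamma^2\tau\Lambda$. The fastest possible descent of $Y_u$ has speed $L^2H$. So the first node runs away at time $T_c=1/(L^2H)$, which gives $q_c=\gamma^2T_c$.

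There are two obstacles to making this a proof.

First, a node begins to alter $r$ when $\|w_u\|^L$ is about $\sqrt n$, long before its output is comparable to $\Lambda$. This feedback might stop it. We build an almost increasing quantity $X$ that measures the gain over the best kernel machine. The first runaway node gives $X$ a seed of size about $n^{-1/2}$. A Riccati inequality then amplifies the seed, whatever happens to that node.

Second, after the threshold $r$ may fluctuate rapidly, and we have no formula for it. For Theorem 4 we show that the clock $\tau$ stops at a bounded value. If it ran for long, a monotonicity formula would make $r$ nearly constant on average. This formula is in the style of Weiss (1999), and is related to the margin monotonicity of Lyu and Li (2020). We then use similarity variables (Giga and Kohn, 1985) and topological shooting (Ważewski, 1947) to find many nodes that grow despite the fluctuations. Together they would lower the loss by more than is possible.

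## 7 Conclusion

In a wide EWN network, sparsity has a definite starting point, and a kernel support vector machine locates it.

The results have limits. They concern gradient flow on two-layer nets with frozen output signs, and they measure output values rather than classification accuracy. They exclude plain ReLU, and Theorem 4 covers the squared ReLU only in the plane. The exponent $\beta$ in Theorem 4 may be close to one. Finally, the proofs use the unbounded Gaussian tail with $d$ fixed, and convergence in $n$ is slow, so (2) is not a numerical prediction for MNIST. The threshold for bounded initializations, or for $d\gg\log n$, remains open.

## Appendix A. Preliminaries

### A.1 Rescaling

Put
$$R=\sqrt{2\log n},\qquad \mu=R^{2L}/n,\qquad z_u=w_u/R,\qquad \tau=\kappa R^L\int_0^t\mathcal L\,dt.$$
The condition $\kappa\ge n^{-1/2}$ says that $\Lambda\ge\mu^{-1/2}$. Primes denote derivatives in $\tau$, understood almost everywhere when necessary. Define
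$$F_i=\frac{y_i\Phi(w,x_i)}\Lambda=\mu\sum_us_u\psi_i(z_u),\qquad Q=\frac{\log(1/\mathcal L)}\Lambda,\qquad r_i=e^{-\Lambda(F_i-Q)}.$$
Then $r\in\Delta$ and $Q\le\min_iF_i\le\langle r,F\rangle\le Q+\Lambda^{-1}\log m$. Equation (1) becomes
$$z_u'=s_u\|z_u\|^2\nabla h_r(z_u),\qquad Q'=\mu\sum_u\|z_u\|^2\|\nabla h_r(z_u)\|^2.\tag{3}$$
Write $Y_u=\|z_u\|^{-L}$ and $v_u=z_u/\|z_u\|$, and let $\nabla^\circ$ be the spherical gradient. Euler's identity gives
$$Y_u'=-L^2s_uh_r(v_u),\qquad v_u'=s_uY_u^{-1}\nabla^\circ h_r(v_u).\tag{4}$$
In particular, $|Y_u'|\le G$ for a constant $G$.

All of training corresponds to an interval $0\le\tau<\tau^*\le\infty$. If $\tau^*<\infty$, then $\mathcal L$ is monotone and integrable, so $Q\to\infty$ as $\tau\uparrow\tau^*$. We write $\tau_q$ for the clock value at $t_q$, and $T_c=1/(L^2H)$.

The quantity $\|r\|_K$ defines a norm on the finite-dimensional space $\{h_r:r\in\mathbb R^m\}$. Hence, on compact sets avoiding the origin, $h_r$, $\nabla h_r$ and the Lipschitz constant of $\nabla h_r$ are all bounded by $C\|r\|_K$. Also $|\sum_ir_iy_ik(x_i,x)|\le\|r\|_K\sqrt{k(x,x)}$.

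### A.2 Typical initializations

The density of $z_u(0)$ is $(\log n/\pi)^{d/2}n^{-\|z\|^2}$. The following hold in probability.

- **(T1)** $\max_u\|z_u(0)\|\to1$, and $\max_{u\in\mathcal B_\beta}\|z_u(0)\|\to\sqrt{1-\beta}$ for each $\beta$. Fix a sign $s^*$ and a unit vector $v^*$ with $s^*h^*(v^*)=H$. Some node $u^*$ of sign $s^*$ has $z_{u^*}(0)\to v^*$.
- **(T2)** On any fixed finite set of inputs, $\Phi(w(0),x)/\Lambda\to0$ and the empirical version of $k$ converges to $k$. Also $n^{-1}\sum_u\|w_u(0)\|^{3L}\le C$.
- **(T3)** Take a grid of cubes of side $n^{-3/(4d)}$. Every cube inside $\{\|z\|^2\le1/(4d)\}$ contains at least $\frac14n^{1/4-1/(4d)}$ of the points $z_u(0)$ of each sign.

(T1) follows from the density by estimating binomial counts. (T2) follows from the law of large numbers and $\operatorname{Var}(\Phi/\Lambda)=O(\mu)$. For (T3), each expected count is at least $\frac12n^{1/4-1/(4d)}\ge\frac12n^{1/8}$, so Chernoff's bound and a union bound apply.

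Choose events of probability tending to one on which these statements hold with deterministic rates. From now on we take an arbitrary sequence of initializations from these events and argue deterministically. If a nonnegative quantity cannot tend to zero along any subsequence of any such sequence, then it is bounded below by a positive constant w.h.p.

### A.3 The bulk is a kernel machine

Let $\mathcal H$ be empty or a head $\mathcal H_\beta$, and let $\mathcal B$ be its complement. Thus $\mu|\mathcal H|\to0$. Split $F=F^{\mathcal B}+F^{\mathcal H}$, and put
$$\lambda=\int_0^\tau r,\qquad \eta=\langle r,F^{\mathcal H}\rangle,\qquad J=\mu\sum_{u\in\mathcal H}\|z_u\|^2\|\nabla h_r(z_u)\|^2,\qquad D=\int_0^\tau\big(\|r-r^*\|_K^2+J\big).$$

**Lemma 6.** *Let $I\subset[0,\tau^*)$ be an interval of length $O(1)$ containing $0$, on which $\max_{u\in\mathcal B}\|z_u\|=O(1)$. Uniformly on $I$:*

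*(a) $\|z_u\|\le C\|z_u(0)\|$ for $u\in\mathcal B$. Also $(F^{\mathcal B})'=K(\tau)r$ for a positive semidefinite matrix with $K(\tau)=K+o(1)$ and $K'(\tau)=o(1)$.*

*(b) $\Phi_{\mathcal B}(x)/\Lambda=\sum_i\lambda_iy_ik(x_i,x)+o(1)$ for each fixed $x$. In particular, $F^{\mathcal B}=K\lambda+o(1)$.*

*(c) $Q'=r^\top K(\tau)r+J$ and $Q=\langle r,\lambda\rangle_K+\eta+o(1)$, where $\eta^2\le o(1)J$.*

*(d) $D\le Q-\langle r^*,F^{\mathcal B}\rangle+o(1)\le\langle r^*,F^{\mathcal H}\rangle+o(1)$. Wherever $D=o(1)$, we have $\|\lambda-\tau r^*\|_K=o(1)$ and $Q=\gamma^2\tau+o(1)$.*

*Proof.* For bulk nodes, $(\log\|z_u\|)'$ is bounded, which gives the first claim. By (3), the derivative of $\Phi_{\mathcal B}(x)/\Lambda$ is $\sum_ir_iy_ik_\tau(x_i,x)$, where
$$k_\tau(x,x')=\mu\sum_{u\in\mathcal B}\|z_u\|^2\langle\nabla\varphi(z_u,x),\nabla\varphi(z_u,x')\rangle.$$
At time zero, the head contributes $O(\mu|\mathcal H|)$ to the empirical kernel and to the normalized output. So (T2) gives $k_0\to k$ and $\Phi_{\mathcal B}(0,x)/\Lambda\to0$. Each summand is locally Lipschitz and $2L$-homogeneous in $z_u$, and $\|z_u'\|\le C\|z_u\|^{L+1}$. Therefore
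$$|k_\tau'|\le C\mu\sum_u\|z_u(0)\|^{3L}=O(R^{-L}).$$
This proves (a) and (b).

The identities in (c) follow from (3) and $Q=\langle r,F\rangle+o(1)$. Euler's identity and Cauchy–Schwarz give $\eta^2\le L^{-2}\mu|\mathcal H|J$.

For (d), the quantity $Q-\langle r^*,F^{\mathcal B}\rangle$ starts at $o(1)$ and has derivative
$$\|r-r^*\|_K^2+\langle r^*,r-r^*\rangle_K+J+o(1).$$
The second term is nonnegative by optimality of $r^*$, which gives the first inequality. The second is $Q\le\langle r^*,F\rangle$. The last assertion follows from Cauchy–Schwarz and by integrating (c). ∎

For $u\in\mathcal B_\beta$ we have $Y_u\ge(1-\beta)^{-L/2}-G\tau-o(1)$. Consequently:

> (∗) For every fixed $A$, Lemma 6 applies on $[0,A]\cap[0,\tau^*)$ once $\beta$ is close enough to one.

On this interval $Q'\ge\gamma^2-o(1)$. It follows that $t_q$ is finite and $\tau_q\le q/\gamma^2+o(1)$.

## Appendix B. Proof of Proposition 1

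Fix pairwise nonparallel directions $\hat x_i=x_i/\|x_i\|$. By Fubini's theorem it suffices to treat almost every vector $b=(\|x_i\|^{-L})_i$.

At a point of $x_i^\perp$ lying on no other $x_j^\perp$, every $\psi_j$ except $\psi_i$ is analytic. So the $\psi_i$ are linearly independent. This gives $K\succ0$. It also shows that the vectors $(\psi_i(w))_i$ span $\mathbb R^m$, so some network separates the data.

Let $\hat K$ be the matrix $K$ for the unit inputs, and put $a_i=\|x_i\|^Lr_i^*/\gamma^2$. Then $\hat Ka\ge b$ with equality on $S$, so $a_S=\hat K_{SS}^{-1}b_S$. Equality at some $j\notin S$ confines $b$ to a hyperplane. There are finitely many choices of $S$ and $j$, so the second condition in (A1) holds almost everywhere.

Suppose that $\nabla h^*(w)=0$ and that $I=\{i\in S:\langle w,x_i\rangle>0\}$ is nonempty. Let $p$ be the dimension of the span of $\{x_i\}_{i\in I}$. After projecting and normalizing $w$, we get a unit vector $v$ in that span with
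$$a_i=y_i\zeta_i\langle v,\hat x_i\rangle^{1-L}\quad(i\in I),\qquad \sum_{i\in I}\zeta_i\hat x_i=0.$$
The pairs $(v,\zeta)$ form a manifold of dimension $(p-1)+(|I|-p)<|I|$. Hence $a_I$ lies in a null set, and so does $b$.

For the remaining $b$, $\nabla h^*(w)$ is a continuous $(L-1)$-homogeneous function of the vector $(\langle w,x_i\rangle_+)_{i\in S}$, and it vanishes only when that vector does. These vectors form a finite union of polyhedral cones, which is closed. By compactness,
$$\|\nabla h^*(w)\|\ge c\max_{i\in S}\langle w,x_i\rangle_+^{L-1}.$$
This completes (A1). If $S$ contains every index, (A2) is the same statement. If the support vectors lie in no closed half-space, then $\nabla h^*$ has no zero on the sphere, which again gives (A2). ∎

## Appendix C. Proof of Theorem 2

### C.1 Before the threshold

Fix $T<T_c$. Let $I$ be the maximal initial interval of $[0,T]\cap[0,\tau^*)$ on which every $Y_u\ge\frac12(1-T/T_c)$. Lemma 6(d), with empty head, gives $D=o(1)$ and $Q=\gamma^2\tau+o(1)$ on $I$. By (4), $Y_u'\ge-1/T_c-C\|r-r^*\|_K$. Thus, uniformly in $u$,
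$$Y_u(\tau)\ge Y_u(0)-\tau/T_c-o(1)\ge1-\tau/T_c-o(1).\tag{5}$$
So no $Y_u$ reaches the bound defining $I$. Since $Q$ is bounded, $I$ does not end at $\tau^*$ either. Hence $I=[0,T]$.

For $q<q_c$, take $T>q/\gamma^2$. Then $\tau_q\to q/\gamma^2$, and part (i) follows from (5) and Lemma 6(b), (d).

Letting $T\uparrow T_c$ in (5) and using $|Y_u'|\le G$, we also get
$$Y_u(\tau)\ge(1-\beta)^{-L/2}-1-G(\tau-T_c)_+-o(1)\qquad(u\in\mathcal B_\beta).$$
So for every $\beta\in(0,1)$ there is $T_\beta>T_c$ such that Lemma 6 applies to $\mathcal H_\beta$ on $[0,T_\beta]\cap[0,\tau^*)$.

### C.2 Crossing the threshold

**Lemma 7.** *Assume (A1). Let $\mathcal H=\mathcal H_\beta$ with $\beta\le1/4$, fix $T\in(T_c,T_\beta]$, and suppose that $\tau^*>T$. Suppose also that either (A2) holds or $F^{\mathcal H}=o(1)$ uniformly on $[0,T]$. Then $D(T)$ cannot tend to zero.*

*Proof.* Suppose $D(T)\to0$. Then $Q=\gamma^2\tau+o(1)$ and $F^{\mathcal B}=\tau Kr^*+o(1)$ on $[0,T]$. Put $\nu=\mu n^{1/4}$, so that $\mu|\mathcal H|\le\nu=o(\sqrt\mu)$.

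**Step 1: the gain over the kernel machine.** Let $\hat r(\tau)$ be supported on $S$, proportional there to $K_{SS}(\tau)^{-1}\mathbf 1$, and of sum one. By Lemma 6(a), $\hat r=r^*+o(1)$ and $\hat r'=o(1)$. By (A1), the entries of $K(\tau)\hat r$ are equal on $S$ and larger off $S$. Hence $(r-\hat r)^\top K(\tau)\hat r\ge0$. Define $a\ge0$ and $E$ by
$$a^2=(r-\hat r)^\top K(\tau)(r-\hat r),\qquad E=a^2+J.$$
Then $a$ is comparable to $\|r-\hat r\|$, and $\int_0^TE=o(1)$. For $i\in S$ set
$$\xi_i=Q-F_i^{\mathcal B}-\Lambda^{-1}\log\hat r_i=F_i^{\mathcal H}+\Lambda^{-1}\log(r_i/\hat r_i),\qquad X=\sum_{i\in S}\hat r_i\xi_i.$$
The first expression shows that $\xi$ is bounded. Differentiating it and using $\sum_i\hat r_i'=0$ gives
$$X'=(r-\hat r)^\top K(\tau)r+J+\langle\hat r',\xi\rangle\ge E-o(1)\|\xi\|.\tag{6}$$
Choose $\tau_0\in[T_c/3,T_c/2]$ with $a(\tau_0)=o(1)$. All $z_u$ are bounded at that time, so the second expression for $\xi$ gives
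$$|X(\tau_0)|\le C\nu+C\sqrt\mu\,a(\tau_0)=o(\sqrt\mu).\tag{7}$$

**Step 2: a lower bound on $E$.** We claim that, for a small constant $c_0$ and all $\tau\in[\tau_0,T]$,
$$E\le c_0^2\quad\Longrightarrow\quad\|\xi\|\le C\big(\sqrt{\nu E}+\nu\big).\tag{8}$$

First suppose that $F^{\mathcal H}=o(1)$. For $j\notin S$, (A1) gives $F_j-Q\ge c$, so $r_j\le e^{-c\Lambda}$. For a head node, $|(\log\|z_u\|)'|\le\sqrt{J/\mu}\le\Lambda\sqrt J$, so $\|z_u\|\le e^{o(\Lambda)}$. Thus $r_j\|z_u\|\|\nabla\psi_j(z_u)\|\le1$.

Now expand $\nabla h^*=\nabla h_r+\sum_i(r_i^*-r_i)\nabla\psi_i$. If $a\le c_0$ and $c_0$ is small, the terms with $i\in S$ have total norm at most $\frac12\|\nabla h^*\|$, by (A1). Therefore, for head nodes,
$$\|z_u\|\|\nabla h^*(z_u)\|\le2\|z_u\|\|\nabla h_r(z_u)\|+2m.$$
Under (A2) the same inequality holds, because the terms with $i\notin S$ can be absorbed as well.

In both cases, $|\psi_i(z)|\le C\|z\|\|\nabla h^*(z)\|$ for $i\in S$. Summing over the head gives $|F_i^{\mathcal H}|\le C(\sqrt{\nu J}+\nu)$. Finally, $\Lambda^{-1}|\log(r_i/\hat r_i)|\le C\sqrt\nu\,a$. This proves (8).

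Apply (8) in (6) when $E\le c_0^2$, and use the boundedness of $\xi$ otherwise. We obtain
$$X'\ge E/2-\nu\qquad\text{on }[\tau_0,T].\tag{9}$$

**Step 3: the seed.** Fix $\tau_1\in(T_c,T)$. We claim that
$$\int_{\tau_0}^{\tau_1}E\ge c\sqrt\mu.\tag{10}$$
Otherwise the integral is $o(\sqrt\mu)$ along a subsequence. Consider the node $u^*$ of (T1), which belongs to the head, and drop its index. Let $g=s^*h_{\hat r}(v)$, so that $g(0)=H+o(1)$. By (4) and the inequality $\langle p,p+b\rangle\ge-\|b\|^2/4$,
$$g'=s^*h_{\hat r'}(v)+Y^{-1}\langle\nabla^\circ h_{\hat r}(v),\nabla^\circ h_r(v)\rangle\ge-o(1)-Ca^2/Y.\tag{11}$$

Let $\tau_2$ be the first time at which $Y=\sqrt\mu$, or $\tau_1$ if that is earlier. By (5), $Y\ge1/3$ on $[0,\tau_0]$. Splitting the integral at $\tau_0$ gives $\int_0^{\tau_2}a^2/Y=o(1)$. Hence on $[0,\tau_2]$,
$$s^*h_r(v)\ge H-o(1)-Ca,\qquad Y\le1-\tau/T_c+o(1).\tag{12}$$
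Together with (5), this shows that $\tau_2\to T_c$ and $Y(\tau_2)=\sqrt\mu$.

On $[\tau_2-\sqrt\mu,\tau_2]$ we have $Y\le(1+G)\sqrt\mu$. This node alone therefore gives
$$J\ge\mu L^2h_r(v)^2/Y^2\ge c\,h_r(v)^2.$$
By (12), $E=a^2+J\ge c$ throughout this interval. This contradicts the choice of subsequence and proves (10).

**Step 4: amplification.** By (7), (9) and (10), $X\ge c\sqrt\mu\gg\nu$ on $[\tau_1,T]$. Since $X\le\|\xi\|$, (8) gives
$$E\ge c\min(1,X^2/\nu).$$
The right side is at least $cn^{-1/4}\gg\nu$. So (9) yields $X'\ge c\min(1,X^2/\nu)$. Thus $X$ reaches $\sqrt\nu$ within time $C\nu/\sqrt\mu=o(1)$ after $\tau_1$, and it stays above that value. From then until $T$ we have $E\ge c$. This contradicts $\int_0^TE=o(1)$. ∎

**Proof of part (ii).** Suppose that $F^{\mathcal H}\to0$ uniformly on $[0,\tau_q]$ along a subsequence. Fix $T$ with $T_c<T<\min(T_\beta,q/\gamma^2)$. On $[0,\min(T,\tau_q)]$, Lemma 6(d) gives $D=o(1)$ and $Q=\gamma^2\tau+o(1)<q$. So $\tau_q>T$ and $D(T)\to0$, contradicting Lemma 7.

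**Proof of part (iii).** Choose $\beta\ge1/4$ by (∗) with $A=q/\gamma^2+1$. Lemma 6(d) gives
$$\min_iF_i^{\mathcal B}(\tau_q)\le q-D(\tau_q)+o(1).$$
If $D(\tau_q)\to0$ along a subsequence, then $\tau_q\to q/\gamma^2>T_c$. Replacing the head by $\mathcal H_{1/4}$ can only decrease $D$, so this contradicts Lemma 7. ∎

## Appendix D. Proof of Proposition 3

In this appendix, primes refer to the clock $\sigma=\kappa\int_0^t\mathcal L\,dt$. Put $\rho_u=\|w_u\|$ and $N^2=n^{-1}\sum_u\rho_u^2$. For both parameterizations,
$$\rho_u\rho_u'=Ls_uh_r(w_u),\qquad|\rho_u'|\le C\rho_u^{L-1},\qquad P'\ge\frac1n\sum_u(\rho_u')^2\ge(N')^2,\qquad NN'\ge LP.$$

For $\sigma$ up to a small constant $\sigma_0$, we have $\rho_u\le C(1+\rho_u(0))$. The nodes with $1\le\rho_u(0)\le2$ move by at most $C\sigma_0$ in this period. By the law of large numbers, they contribute at least $c$ to $n^{-1}\sum_uh_r(w_u)^2$, uniformly in $r\in\Delta$. So $P'\ge c$ up to $\sigma_0$, while $P(0)=o(1)$.

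If the clock never reaches $\sigma_0$, we are done. Otherwise $P(\sigma_0)\ge c$ and $c\le N(\sigma_0)\le C$. From then on $P'/P\ge LN'/N$, which is the argument of Lyu and Li (2020). Hence $P\ge cN^L$ and $N'\ge cN^{L-1}$, and so
$$\frac{d\rho_u}{dN}\le C(\rho_u/N)^{L-1}.$$
Integrating gives $\rho_u\le C(R+N)$ for $L<2$, and $\rho_u\le CRN^C$ for $L=2$. Substitute $N^L\le CP$. ∎

## Appendix E. Proof of Theorem 4

We show that $\tau^*$ is bounded. Let $\Gamma=\max_{r\in\Delta}\|r\|_K$.

### E.1 A long clock makes the sample weights nearly constant

**Lemma 8.** *Given $\epsilon>0$ and $B>1$, there is $A$ with the following property for large $n$. If $\tau^*>A+1$, then $Q(A)\le\Gamma^2(A+1)+2$, and there are $\tau_1\in[B,A]$ and $\bar r\in\Delta$ with*
$$\int_0^{\tau_1}\|r-\bar r\|_K\le\epsilon\tau_1.$$

*Proof.* Enlarge $B$ so that $2\Gamma/B\le\epsilon/2$. Let $A=B^N$, with the integer $N$ chosen below, and apply (∗) on $[0,A+1]$.

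By Lemma 6(c), $U=Q-\Gamma^2(A+1)-1$ satisfies $U\le\eta$. If $U(A)\ge1$, then $U'\ge J\ge2U^2$ on $[A,A+1]$. This would make $U$ blow up before $A+1$, which is impossible. The bound on $Q(A)$ follows.

Put $\bar\lambda=\lambda/\tau\in\Delta$ and $W=Q/\tau-\frac12\|\bar\lambda\|_K^2$. We have $\tau\bar\lambda'=r-\bar\lambda$. On $[1,A]$, Lemma 6(c) gives
$$\tau W'=\|r-\bar\lambda\|_K^2+J-\eta/\tau+o(1)\ge\|r-\bar\lambda\|_K^2-o(1).$$
Also $W(A)\le2\Gamma^2+2$ and $W(1)\ge-\Gamma^2/2-o(1)$. Therefore
$$\int_1^A\|r-\bar\lambda\|_K^2\,\frac{d\tau}\tau\le C_0:=3\Gamma^2+3.$$

By Cauchy–Schwarz, one of the $N$ windows $[\tau_1/B,\tau_1]$ with $\tau_1=B^j$ has
$$\int_{\tau_1/B}^{\tau_1}\|r-\bar\lambda\|_K\,\frac{d\tau}\tau\le\delta:=\sqrt{C_0\log B/N}.$$
On this window, $\bar\lambda$ stays within $\delta$ of $\bar r=\bar\lambda(\tau_1)$ in $\|\cdot\|_K$. Hence $\int_0^{\tau_1}\|r-\bar r\|_K\le(2\Gamma/B+2\delta)\tau_1$. Choose $N$ so that $\delta\le\epsilon/4$. ∎

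### E.2 Nearly constant sample weights make many nodes grow

**Lemma 9.** *Assume (A3). There are $\epsilon,b,c,M_0>0$ with the following property. Let $r:[0,1]\to\Delta$ be continuous, with $\int_0^1\|r-\bar r\|_K\le\epsilon$ for some $\bar r\in\Delta$, and let $M\ge M_0$. Then there are a sign $s$ and disjoint balls of radius $M^{-5/4}$ in $\{\|z\|\le b\}$, of total volume at least $cM^{-1/4}$, such that every solution of $z'=s\|z\|^2\nabla h_r(z)$ starting in one of them accumulates*
$$\int\|z\|^2\|\nabla h_r(z)\|^2\,d\tau\ge cM$$
*before time one.*

*Proof.* By compactness of $\Delta$, it suffices to treat a fixed $\bar r$, with constants depending on it. Write $\bar h=h_{\bar r}$. After changing all signs if necessary, we may take $s=1$ and $\bar H=\max_{\|v\|=1}\bar h(v)>0$. Put $p(\tau)=\|r-\bar r\|_K$ and $Y_*=L^2\bar H$.

**Step 1: similarity variables.** Call $T\in[1/2,1]$ *good* if $\int_{T-\ell}^Tp\le8\epsilon\ell$ for all $0<\ell\le T$. By the one-sided Hardy–Littlewood maximal inequality, the other times have measure at most $\|p\|_1/(8\epsilon)\le1/8$. So the good times have measure at least $1/4$.

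For good $T$, put $\sigma=\log\frac T{T-\tau}$ and $Z=(T-\tau)^{1/L}z$. Then
$$\frac{dZ}{d\sigma}=-\frac ZL+\|Z\|^2\nabla h_r(Z),\qquad\int_j^{j+1}p\,d\sigma\le22\epsilon\quad(j=0,1,\dots).\tag{13}$$
Let $V$ be this vector field with $\bar r$ in place of $r$. On compact sets avoiding the origin, the two fields differ by at most $Cp$, both in supremum norm and in Lipschitz norm.

Write $Y=\|Z\|^{-L}$ and $v=Z/\|Z\|$. The flow of $V$ is
$$\frac{dY}{d\sigma}=Y-L^2\bar h(v),\qquad\frac{dv}{d\sigma}=Y^{-1}\nabla^\circ\bar h(v).\tag{14}$$
The compact set $\mathcal Z=\{Y=Y_*,\ \bar h(v)=\bar H\}$ consists of equilibria. At its points, $\bar h-\bar H\|\cdot\|^L$ is maximal. Therefore
$$\nabla\bar h=\frac Z{L\|Z\|^2},\qquad\|Z\|^2\nabla^2\bar h\preceq\frac{I+(L-2)vv^\top}L,$$
and the Jacobian of $V$ there is
$$-\frac IL+\frac{2vv^\top}L+\|Z\|^2\nabla^2\bar h\preceq vv^\top\preceq I.$$
For the planar squared ReLU, the same bound holds in each adjacent sector, since a quadratic form that is nonpositive on a half-plane is negative semidefinite.

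Choose $\theta>0$ so that, within distance $3\theta$ of $\mathcal Z$, we have $Y_*/2\le Y\le2Y_*$ and the symmetric part of the Jacobian is at most $\frac{17}{16}I$ almost everywhere.

**Step 2: shooting.** A critical point of $\bar h$ on the sphere is also critical on the smooth piece containing it. By Sard's theorem, we can therefore choose $\zeta>0$ arbitrarily small with $\bar H-\zeta$ a regular value. Define
$$\mathcal K=\{\bar h(v)\ge\bar H-\zeta,\ |Y-Y_*|\le2L^2\zeta\}.$$
Take $\zeta$ so small that solutions of (14) starting in $\mathcal K$ remain within $\theta/2$ of $\mathcal Z$ for unit time. After unit time, (14) gives three strict inequalities:

- every such solution has $\bar h(v)>\bar H-\zeta$;
- those starting on the face $Y=Y_*+2L^2\zeta$ have $Y>Y_*+2L^2\zeta$;
- those starting on the face $Y=Y_*-2L^2\zeta$ have $Y<Y_*-2L^2\zeta$.

For small $\epsilon$, compactness and Grönwall's inequality give the same inequalities for (13) over every interval $[j,j+1]$. They also keep its solutions within $\theta$ of $\mathcal Z$ during that interval.

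So any path in $\mathcal K$ joining the two faces has a subpath whose image, one time unit later, lies in $\mathcal K$ and joins the two faces. Start with a radial segment and intersect the resulting nested compact intervals. For each good $T$ and each unit $v$ with $\bar h(v)\ge\bar H-\zeta$, we obtain an initial point $z_{v,T}$ on the ray through $v$ whose trajectory $Z$ stays within $\theta$ of $\mathcal Z$ forever. The norms of these initial points lie between two positive constants.

**Step 3: nearby initial points.** Let $\tilde Z$ come from an initial point within $\delta=M^{-5/4}$ of $z_{v,T}$. For small $\epsilon$, as long as $\|\tilde Z-Z\|\le\theta$,
$$\|\tilde Z-Z\|\le\delta\exp\Big(\tfrac{17}{16}\sigma+C\int_0^\sigma p\Big)\le C\delta e^{9\sigma/8}.$$
For $\sigma\le\log M$ and large $M$, this is at most $CM^{-1/8}<\theta$. Hence every solution starting in this ball satisfies
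$$\tfrac12Y_*(T-\tau)\le\|z\|^{-L}\le2Y_*(T-\tau)\qquad(0\le\tau\le T-1/M).\tag{15}$$
Between $T-8/M$ and $T-1/M$, the quantity $\|z\|^L$ at least doubles. Since $|(\log\|z\|)'|\le\|z\|\|\nabla h_r(z)\|$, Cauchy–Schwarz gives the required lower bound $cM$.

**Step 4: counting.** Choose $cM$ good times that are pairwise at least $4/M$ apart. Balls belonging to two of them, $T<T'$, are disjoint, because the two instances of (15) are incompatible at $\tau=T-1/M$.

For each chosen time, take $c\delta^{-(d-1)}$ admissible directions that are pairwise $C\delta$ apart, with $C$ large. Their balls are disjoint too. The total volume is at least $cM\delta=cM^{-1/4}$. ∎

### E.3 Completing the proof

Take $\epsilon$ and $b$ from Lemma 9. Choose $B>1$ with $b^2B^{-2/L}\le1/(4d)$, and take $A$ from Lemma 8. Suppose that $\tau^*>A+1$ for infinitely many $n$.

The substitution $\tilde z(\tau)=\tau_1^{1/L}z(\tau_1\tau)$ preserves the form of the node equation. Apply Lemma 9 to $r(\tau_1\,\cdot)$ with $M=n^{1/(2d)}$, and scale back. The resulting balls lie in $\{\|z\|^2\le1/(4d)\}$. Their radius is of order $n^{-5/(8d)}$, which is much larger than the grid size in (T3).

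Property (T3) holds for all cubes at once, so it applies although the balls depend on the trajectory. The balls therefore contain at least $cn^{1-1/(4d)}M^{-1/4}$ nodes of the required sign. Each of these contributes at least $c\mu M/\tau_1$ to $\int Q'$ in (3). Hence
$$Q(A)-Q(0)\ge c\mu\,n^{1-1/(4d)}M^{3/4}\ge c\,n^{1/(8d)}.$$
This contradicts the bound on $Q(A)$ in Lemma 8.

Thus $\tau^*\le A+1$ for large $n$, and in particular $\mathcal L\to0$. By (∗), Lemma 6 applies to the whole of training for some $\beta<1$. Integrating $\|z_u'\|\le C\|z_u(0)\|^{L+1}$ gives part (i). Lemma 6(b) gives part (ii). ∎

## Appendix F. Proof of Proposition 5

Fix $T<T_c$ and consider the node $u^*$. By Appendix C.1, $Y$ is bounded below on $[0,T]$ and $\int_0^T\|r-r^*\|_K^2=o(1)$. The calculation (11), with $r^*$ in place of $\hat r$, gives $s^*h^*(v)=H+o(1)$ on this interval. Hence $Y(T)=1-T/T_c+o(1)$.

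Put $p=s^*\langle\omega,z\rangle$. The hypothesis and compactness of the sphere give
$$p'\ge c\|z\|^{L+1}\ge c'\|z'\|$$
at all times, whatever $r$ is. So $p(T)\ge c'\|z(T)\|-C$, which is at least $c'\|z(T)\|/2$ when $T$ is close to $T_c$. After time $T$ we have $p'\ge cp^{L+1}$. It follows that
$$T<\tau^*\le T+C(1-T/T_c)+o(1).$$
Letting $T\uparrow T_c$ gives $\tau^*\to T_c$.

For every $\beta$ we have $T_\beta>T_c$, so Lemma 6 applies to $\mathcal H_\beta$ throughout training. The conclusions of Theorem 4 follow as in Appendix E.3.

Finally, Appendix C.1 and $\tau^*\to T_c$ give $\tau_q\to\min(q,q_c)/\gamma^2$ and $\|\lambda(\tau_q)-\tau_qr^*\|_K\to0$. Lemma 6(b) now yields the stated limit. ∎
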